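# ON THE NUMBER OF SELECTIONS NEEDED FOR THE UNIFORM CONVERGENCE OF GENETIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We consider Feynman–Kac flows whose fitness functions lie in $[1/a,a]$ and which forget their initial condition at an exponential rate $\gamma$ after a time $T_0$. We ask how well such a flow can be estimated, uniformly in time, when the mutation kernels can only be simulated and each estimate may use $N$ particles and $k$ selections. When the kernels may depend on time and $T_0$ is unrestricted, the best worst-case exponent over all such algorithms is exactly
$$\theta_k=\frac12\Big(1-\Big(\frac{\log a}{\gamma+\log a}\Big)^{k+1}\Big).$$
A genetic algorithm with geometrically spaced selection dates attains it, and reaches the rate $N^{-1/2}$ with $O(\log\log N)$ selections. Conversely, even for two-sided mixing kernels, guaranteeing this rate takes order $\log\log N$ selections if their dates are prescribed, and at least order $\log\log N/\log\log\log N$ in general. We also find the exact worst-case exponent, over the first class of flows, of the periodic selection algorithm of Del Moral and Guionnet.

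*Keywords:* Genetic algorithms; Feynman–Kac formulae; Nonlinear filtering; Selection dates; Minimax lower bounds

*AMS classification:* 65C35; 65C05; 60G35; 62C20

## 1. Introduction

This paper is concerned with the amount of interaction that a particle system needs in order to follow a stable measure valued process. Let $E$ be a measurable space, $\{K_n;\ n\ge1\}$ Markov kernels on $E$, and $\{g_n;\ n\ge1\}$ positive functions. Starting from a probability measure $\pi_0$, define
$$\pi_n=\phi_n(\pi_{n-1}),\qquad \phi_n(\pi)(f)=\frac{\pi(g_n\,K_nf)}{\pi(g_n)}.\tag{1}$$
If $X$ is the Markov chain with initial law $\pi_0$ and transitions $K_n$, then $\pi_n$ is the law of $X_n$ after weighting by $\prod_{p=1}^ng_p(X_{p-1})$. In filtering, it is the conditional law of the signal given a fixed observation record. In genetics, it describes an infinite population with fitness functions $g_n$ and mutations $K_n$.

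Write $\phi_{n/p}=\phi_n\circ\cdots\circ\phi_{p+1}$. We use two conditions, with parameters $a>1$, $\gamma>0$, $T_0\ge1$ and $\varepsilon\in(0,1)$.

**(A)** *We have $1/a\le g_n\le a$ for all $n$. Moreover, for all $p\ge0$, $t\ge T_0$, all probability measures $\mu,\nu$ and all $\|f\|\le1$,*
$$|\phi_{p+t/p}(\mu)f-\phi_{p+t/p}(\nu)f|\le e^{-\gamma t}.$$

**(B)** *We have $1/a\le g_n\le a$, and there are probability measures $\lambda_n$ such that $\varepsilon\lambda_n\le K_n(x,\cdot)\le\lambda_n/\varepsilon$ for all $n$ and $x$.*

Del Moral and Guionnet [6, Theorem 2.4] showed that (B) implies (A), with $\gamma$ and $T_0$ depending on $\varepsilon$. Under (A) they proved time-uniform error bounds for two algorithms with $N$ particles [6, Theorems 3.1 and 3.3]. The first selects at every step. The second selects with period
$$T(N)=\Big\lfloor\frac{\log N}{2\gamma+4\log a}\Big\rfloor+1.\tag{2}$$
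The bounds are of order $N^{-\alpha/2}$ and $N^{-\beta/2}$ respectively, where
$$\alpha=\frac{\gamma}{\gamma+1+2\log a},\qquad\beta=\frac{\gamma}{\gamma+2\log a}.$$
They also pointed out the need for an optimality criterion for the selection dates [6, Section 3.2].

The first algorithm is now known to converge uniformly at the rate $N^{-1/2}$ [3,7], and stability estimates have been extended to many noncompact models [5,8,14]. Adaptive selection dates are analysed in [4], and [15] shows that controlling the effective sample size is sufficient for uniform convergence. These results concern particular algorithms and do not say how many selections are necessary. The recent lower bounds in [10,16] concern another resource, the number of particles or queries needed to sample over a long horizon.

The closest earlier work is that of Hu and Wager [11] on off-policy evaluation in partially observed decision processes. There the trajectories cannot be restarted, and truncated importance weights are minimax. Their exponent corresponds to our $\theta_0$, with mixing time $1/\gamma$ and overlap constant $2\log a$. We treat an arbitrary number of selections. The new difficulty is that an algorithm may restart from any state, at any date, in the light of everything it has seen.

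We allow the following algorithms. An *$(N,k)$-scheme at horizon $n$* knows $E$, $\pi_0$, the fitness functions and the test function $f$. It has access to the kernels only by simulation, in rounds $j=0,\dots,k$.

- At the start of a round it chooses $N$ pairs $(p,x)\in\{0,\dots,n\}\times E$, using its past observations and private randomness.
- It then receives $N$ conditionally independent paths $(X_p,\dots,X_n)$, one from each chosen point $X_p=x$.

After round $k$ it returns a number $\widehat f_n^N$. We call the choices made in rounds $1,\dots,k$ *selections*. The scheme has *prescribed dates* if there are deterministic times $p_0\le\dots\le p_k\le p_{k+1}=n$ such that the paths of round $j$ start at time $p_j$ and are observed only up to $p_{j+1}$.

A *method with $k(N)$ selections* consists of one $(N,k(N))$-scheme for each $N$ and $n$. Selections are thus counted per horizon. The uniform error of a method is
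$$e_N=\sup_{n\ge0}\mathbb E\,|\widehat f_n^N-\pi_nf|.$$
A scheme may discard any part of a path. The definition therefore covers arbitrary resampling rules, adaptive dates, random populations of size at most $N$, and arbitrary final estimators. It excludes algorithms that evaluate transition densities.

All our lower bounds use one countable space $E$, one Dirac mass $\pi_0$, one fitness function with values in $\{1/a,a\}$, and one test function with values in $\{-1,1\}$. Only the kernels vary, and they depend on time. Put
$$q=\frac{\log a}{\gamma+\log a},\qquad\theta_k=\frac{1-q^{k+1}}2 .$$

THEOREM 1.1. – *Fix $a>1$ and $\gamma>0$.*

(i) *For every $k\ge0$ there is a method with $k$ selections at prescribed dates such that, under* (A) *and for $\|f\|\le1$,*
$$e_N\le CN^{-\theta_k}.$$
*The constant $C=C(a,\gamma,T_0)$ does not depend on $k$. In particular, for $N\ge3$, the choice $k=\lceil\log\log N/\log(1/q)\rceil$ gives $e_N\le2CN^{-1/2}$.*

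(ii) *For every $k\ge0$ and $\delta>0$ there is a $T_0$ with the following property. For every method with $k$ selections there is a sequence of kernels satisfying* (A) *such that*
$$e_N\ge N^{-\theta_k-\delta}\quad\text{for all large }N.$$

The Monte Carlo rate needs an unbounded number of selections even when $a$ and $\varepsilon$ are close to $1$.

THEOREM 1.2. – *Fix $a>1$ and $\varepsilon\in(0,1)$. There are positive constants $c_0$ and $\delta_0,\delta_1,\dots$, depending on $a$ and $\varepsilon$, with the following properties.*

(i) *For every method with a fixed number $k$ of selections, there is a sequence of kernels satisfying* (B) *such that $e_N\ge N^{-1/2+\delta_k}$ for all large $N$.*

(ii) *Consider a method with $k(N)$ selections. Suppose that*
$$k(N)\le\frac{\log\log N}{2\log\log\log N}$$
*for all large $N$, or that the dates are prescribed and $k(N)\le c_0\log\log N$ for all large $N$. Then there is a sequence of kernels satisfying* (B) *such that*
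$$e_N\ge N^{-1/2}\exp\big((\log N)^{1/3}\big)\quad\text{for all large }N.$$

Our last result determines how far the exponent $\beta$ can be improved. The periodic algorithm is written in [6] for a homogeneous kernel. We use the same algorithm with time dependent kernels, as recalled in Section 2.3.

THEOREM 1.3. – *Let $\beta^*=(\gamma+\log a)/(\gamma+2\log a)$. Under* (A) *and for $\|f\|\le1$, the algorithm with period* (2) *satisfies*
$$e_N\le C(a,\gamma,T_0)\,N^{-\beta^*/2}.$$
*For every $\delta>0$ there are $T_0$ and a sequence of kernels satisfying* (A) *for which $e_N\ge N^{-\beta^*/2-\delta}$ for all large $N$. The same lower bound holds for every estimator computed from the particles of the run with horizon $n$.*

For example, let $\gamma=\log a$. The exponent proved in [6] for periodic selection is $1/6$, and the exact one is $1/3$. The optimal exponents with zero, one and two selections are $1/4$, $3/8$ and $7/16$.

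### 1.1. Notations and terminology

We write $\|f\|$ for the supremum norm. For $p\le n$ set
$$g_{n/p}(x)=\mathbb E\Big(\prod_{t=p+1}^ng_t(X_{t-1})\ \Big|\ X_p=x\Big),\qquad K_{n/p}f(x)=\phi_{n/p}(\delta_x)f .$$
The Markov property gives, as in [6, Lemma 2.1],
$$\phi_{n/p}(\mu)f=\frac{\mu(g_{n/p}\,K_{n/p}f)}{\mu(g_{n/p})}.\tag{3}$$

Section 2 proves the upper bounds. Section 3 constructs a class of examples and bounds the information that a scheme can extract from them. Section 4 deduces the lower bounds.

## 2. Uniform convergence theorems

### 2.1. Error between two selections

Throughout Section 2 we assume (A) and $\|f\|\le1$. With $C_0=2e^{\gamma T_0}$, we have for all $p\le n$
$$|\phi_{n/p}(\mu)f-\phi_{n/p}(\nu)f|\le C_0e^{-\gamma(n-p)}.\tag{4}$$
The next two lemmas use standard arguments (see [3]), which we include for completeness.

LEMMA 2.1. – *For all $p\le n$ and $x,y\in E$, we have $g_{n/p}(x)\le Hg_{n/p}(y)$, where $H=\exp\big(a^2C_0/(1-e^{-\gamma})\big)$.*

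*Proof.* – We have $g_{n/p}(x)=\prod_{t=p}^{n-1}\phi_{t/p}(\delta_x)(g_{t+1})$. The factor of index $t$ is at least $1/a$. By (4), it changes by at most $aC_0e^{-\gamma(t-p)}$ when $x$ is replaced by $y$. The ratio is therefore at most $\prod_{i\ge0}(1+a^2C_0e^{-\gamma i})\le H$. □

Let $p<t\le n$. Draw $N$ independent paths $X^i$ with law $\mu$ at time $p$, and put
$$\mu^N=\frac{\sum_iG^i\nu^i}{\sum_iG^i},\qquad G^i=\prod_{s=p+1}^tg_s(X^i_{s-1}).\tag{5}$$
Here either $\nu^i=\delta_{X_t^i}$ for all $i$, or $\nu^i=K_t(X^i_{t-1},\cdot)$ for all $i$.

LEMMA 2.2. – *In both cases, with $C_1=2C_0\sqrt H$,*
$$\mathbb E\,|\phi_{n/t}(\mu^N)f-\phi_{n/p}(\mu)f|\le C_1\,a^{t-p}e^{-\gamma(n-t)}N^{-1/2}.$$

*Proof.* – Let $W_i$ be $G^i\nu^i(g_{n/t})$ divided by its expectation, and let $F_i=\phi_{n/t}(\nu^i)f-\phi_{n/p}(\mu)f$. By (3), the difference to be estimated is $Y=\sum W_iF_i/\sum W_i$, and $\mathbb E(W_iF_i)=0$. By (4), $|F_i|$ and $|Y|$ are at most $C_0e^{-\gamma(n-t)}$. Lemma 2.1 gives $W_i\le Ha^{2(t-p)}$, hence $\mathbb EW_i^2\le Ha^{2(t-p)}$. Now
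$$Y=\frac1N\sum_iW_iF_i+Y\Big(1-\frac1N\sum_iW_i\Big).$$
Each of the two terms has $L^2$ norm at most $C_0e^{-\gamma(n-t)}(\mathbb EW_1^2/N)^{1/2}$. □

### 2.2. A genetic algorithm with geometric selection dates

Lemma 2.2 shows that an interval without selection can be longer when it lies further from the horizon. Accordingly, set
$$z=\frac{q^{k+1}\log N}{2\gamma},\qquad d_i=\lceil z(q^{-i}-1)\rceil+i,\qquad p_j=\max(n-d_{k+1-j},0),$$
for $0\le i,j\le k+1$. Let $\mu_0=\pi_0$. In round $j$, draw $N$ independent points from $\mu_j$ and run them from time $p_j$ to time $p_{j+1}$. Define $\mu_{j+1}$ by (5), with Dirac masses. If $p_j=p_{j+1}$, skip the round and put $\mu_{j+1}=\mu_j$. The output is $\mu_{k+1}f$.

*Proof of Theorem 1.1*(i). – We have
$$\mu_{k+1}f-\pi_nf=\sum_{j=0}^k\big(\phi_{n/p_{j+1}}(\mu_{j+1})-\phi_{n/p_j}(\mu_j)\big)f+\big(\phi_{n/p_0}(\pi_0)-\phi_{n/p_0}(\pi_{p_0})\big)f .\tag{6}$$
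The last term vanishes if $p_0=0$. Otherwise its modulus is at most $C_0e^{-\gamma d_{k+1}}\le C_0N^{-\theta_k}$.

Suppose that round $j$ is not skipped, and let $i=k+1-j$. Then $n-p_{j+1}=d_{i-1}$ and $p_{j+1}-p_j\le d_i-d_{i-1}$. Since $(q^{-1}-1)\log a=\gamma$,
$$(d_i-d_{i-1})\log a-\gamma d_{i-1}=(d_i-q^{-1}d_{i-1})\log a\le\gamma z+2\log a-\gamma(i-1).$$
Also $N^{-1/2}e^{\gamma z}=N^{-\theta_k}$. Applying Lemma 2.2 conditionally on $\mu_j$ and summing over $j$, we obtain
$$e_N\le\Big(C_0+\frac{a^2C_1}{1-e^{-\gamma}}\Big)N^{-\theta_k}.$$
If $k\ge\log\log N/\log(1/q)$, then $q^{k+1}\log N\le1$, so that $N^{-\theta_k}\le2N^{-1/2}$. □

*Remark 2.3.* – The run with horizon $n$ uses only the last $d_{k+1}\le\log N/(2\gamma)+k+2$ time steps. This many simultaneous runs produce all the estimates on line. The periodic algorithm has a similar overhead of $T(N)$ runs [6, Remark 3.4].

### 2.3. Periodic selections

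For a period $T$ and a horizon $n\ge1$, let $0=t_0<t_1<\dots<t_J=n$, with $t_1\le T$ and all later gaps equal to $T$. Put $\mu_0=\pi_0$. At time $t_j$ the particles are $N$ conditionally independent draws from $\mu_j$. They move independently until time $t_{j+1}-1$, and $\mu_{j+1}$ is given by (5) with $\nu^i=K_{t_{j+1}}(X^i_{t_{j+1}-1},\cdot)$. Thus selections act at the times $t_j-1$, $j\ge1$. The output is the empirical mean of $f$ at time $n$.

*Proof of the upper bound in Theorem 1.3.* – The final sampling contributes at most $N^{-1/2}$. The decomposition used in (6) and Lemma 2.2 then give
$$e_N\le\Big(1+\frac{C_1a^T}{1-e^{-\gamma}}\Big)N^{-1/2}.\tag{7}$$
For $T=T(N)$ we have $a^TN^{-1/2}\le aN^{-\beta^*/2}$. □

*Remark 2.4.* – With $T=1$, (7) is the known rate $N^{-1/2}$. Since $\beta^*<1$, the exact exponents of the two algorithms of [6] are in the opposite order to the bounds $\alpha<\beta$.

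## 3. A lower bound for arbitrary schemes

### 3.1. Introduction

We construct models in which $\pi_nf$ depends on one hidden sign. The sign is passed with noise along each lineage, and it is lost unless the lineage stays fit. The states are masked by a random key, so that the transmitted signs can be read only at the horizon.

The transmitted signs form a broadcast process on the genealogical tree. The decay of information in such a process, as the square of the correlation, is the subject of [9]. Our tree is chosen adaptively, and we handle this with the principle that external fields do not increase correlations on a tree (compare [1]). The main step is to cut the tree at a depth which advances with each round.

### 3.2. A class of examples

Let $E$ be the set of triples $(u,r,b)$. Here $u\in\{-1,1\}$ is the *type*, $r\ge1$ is an integer called the *tag*, and $b=(b_l)_{l\ge1}$ is a sequence of signs with finitely many entries equal to $-1$. Put
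$$g_n(u,r,b)=a^u,\qquad f(u,r,b)=b_1,\qquad x_0=(1,1,(1,1,\dots)),\qquad\pi_0=\delta_{x_0}.$$
The kernel $K(x,\cdot)=\delta_{x_0}$ is called a *reset*. Our sequences of kernels consist of finite *stages*, each preceded by at least one reset.

A stage has the following parameters:

- positive integers $m,w,h,D,R$, with $h$ even;
- numbers $\rho\in(0,1/2]$ and $\eta\in(0,1]$;
- two injective maps $s_{-1},s_1$, each from a subset of $\{1,\dots,w\}$ into $\{1,\dots,w\}$;
- a *key*, that is, signs $\kappa(i,r,l)$ for $0\le i\le h+D$, $r\ge1$ and $1\le l\le w$, with $\kappa(h+D,\cdot,\cdot)=1$.

Put $\rho_1=\eta\rho$, and $\rho_i=\rho$ for $i>1$. Let $s_{i,u}=s_u$ for $i\le h$, and let $s_{i,u}$ be the identity of $\{1,\dots,w\}$ for $i>h$. Types are drawn from the law
$$\omega(u)=\frac{a^{-mu}}{a^m+a^{-m}}.$$
For $1\le i\le h+D$, define a kernel $M_i$, carried by the states with $r'\le R$ and $b'_l=1$ for $l>w$, by
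$$M_i\big((u,r,b),(u',r',b')\big)=\frac{\omega(u')}{R\,2^w}\prod_{l\in\operatorname{dom}s}\Big(1+\rho_i\,b_l\,\kappa(i-1,r,l)\;b'_{s(l)}\,\kappa(i,r',s(l))\Big),\tag{8}$$
where $s=s_{i,u'}$.

Call $b_l\kappa(i,r,l)$ the *spin* in position $l$ at level $i$. Under $M_i$, the new type has law $\omega$ and the new tag is uniform. Given these, the new spins are independent. The spin in position $s(l)$ has mean $\rho_i$ times the old spin in position $l$, and the remaining spins have mean zero.

A stage that follows a reset at time $n_0$ ends at time
$$n=n_0+(h+D-1)m+1.$$
We put $K_{n_0+(i-1)m+1}=M_i$ for $1\le i\le h+D$. The other kernels of the stage are the identity. A time $p\in[n_0,n]$ has *level* $i$ if exactly $i$ of the kernels $M_1,M_2,\dots$ have been applied by time $p$. Finally, define the $w\times w$ matrix
$$S(l,l')=\tfrac12\,\#\{u:\ s_u(l)=l'\}.$$

LEMMA 3.1. –

(i) *At the end $n$ of a stage,*
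$$\pi_nf=\eta\rho^{h+D}\sum_{l=1}^wS^h(l,1)\,\kappa(0,1,l).$$

(ii) *Suppose that all stages have $w=1$, the same $m$, and $\rho=e^{-\gamma'm}$ for a fixed $\gamma'>\gamma$. Then* (A) *holds, with $T_0$ depending only on $\gamma,\gamma',m$.*

(iii) *If all stages have $m=1$ and $w\rho\le1-\varepsilon$, then* (B) *holds.*

*Proof.* – (i) We have $\pi_{n_0}=\delta_{x_0}$. If $U_1,U_2,\dots$ are the successive types, the weight of a path is proportional to $\prod_{1\le i<h+D}a^{mU_i}$. After weighting, $U_1,\dots,U_h$ are therefore independent and uniform, and the law of the spins given the types is unchanged.

The value $f(X_n)$ is the final spin in position $1$. Given the types, its mean is $\eta\rho^{h+D}\kappa(0,1,l)$ if $s_{U_h}\circ\cdots\circ s_{U_1}(l)=1$ for some (necessarily unique) $l$. Otherwise its mean is zero. Averaging over the types gives (i).

(ii) If $(p,p+t]$ contains a reset, then $\phi_{p+t/p}$ is constant. Otherwise at least $\lfloor t/m\rfloor$ kernels $M_i$ are applied in this interval. The types they draw are independent of $X_p$, and the weight is a function of $X_p$ times a function of these types. Hence $K_{p+t/p}(x,\cdot)$ is a mixture, with mixing law independent of $x$, of products of the kernels $M_i$ conditioned on the new type.

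Each conditioned kernel dominates $1-\rho$ times a fixed probability measure. It therefore contracts oscillations by the factor $\rho$. By (3), the difference in (A) is at most $2\rho^{\lfloor t/m\rfloor}\le2e^{\gamma'm}e^{-\gamma't}$, which proves (ii).

(iii) The product in (8) lies between $(1-\rho)^w\ge\varepsilon$ and $(1+\rho)^w\le(1-\rho)^{-w}\le1/\varepsilon$. For a reset take $\lambda_n=\delta_{x_0}$. □

### 3.3. An information bound

LEMMA 3.2. – *For $1\le i\le\tau$, let $G_i(y,y')=(1+\rho_iJ_iyy')\,\psi_i(y')$ for $y,y'\in\{-1,1\}$, where $J_i=\pm1$, $\psi_i>0$ and $0<\rho_i\le1/2$. Then the relative entropy between the two normalized rows of $G_1\cdots G_\tau$ is at most $3(\rho_1\cdots\rho_\tau)^2$.*

*Proof.* – For a positive $2\times2$ matrix $G$, put
$$d(G)=\Big|\log\frac{G(1,1)G(-1,-1)}{G(1,-1)G(-1,1)}\Big|.$$
Birkhoff's contraction coefficient equals $\tanh(d(G)/4)$ and is submultiplicative [13, Chapter 3]. For $G_i$ it equals $\rho_i$. The log-odds of the two rows of the product therefore differ by at most $d=4\operatorname{artanh}(\rho_1\cdots\rho_\tau)$.

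The second derivative of $x\mapsto\log(1+e^x)$ is at most $1/4$, so the relative entropy is at most $d^2/8$. Finally, $2\operatorname{artanh}^2x\le3x^2$ on $[0,1/2]$. □

The next condition says that, without selection, a spin is soon lost. Its parameters are $V\ge1$ and $\Lambda>0$.

**(C)** *If $U_1,U_2,\dots$ are independent with law $\omega$, then for all $l$ and $t\ge0$,*
$$\mathbb P\big(s_{U_t}\circ\cdots\circ s_{U_1}(l)\text{ is defined}\big)\le Ve^{-2\Lambda t}.$$

PROPOSITION 3.3. – *Consider a stage that satisfies* (C) *and ends at time $n$, the earlier kernels being fixed. Suppose that the integers $0=\tau_{-1}<\tau_0\le\dots\le\tau_k\le h$ satisfy*
$$24\,NV\eta^2\sum_{j=0}^k\rho^{2\tau_j}e^{-2\Lambda(\tau_j-\tau_{j-1})}\le1.\tag{9}$$
*Consider an $(N,k')$-scheme at horizon $n$, with $k'\ge k$, whose rounds $j>k$ start paths only at levels at least $h$. Assume that $R\ge4\big(N(k'+1)(h+D+1)\big)^2$. Then there is a key for which*
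$$\mathbb E\,|\widehat f_n^N-\pi_nf|\ge\frac\Delta2,\qquad\text{where }\ \Delta=\eta\rho^{h+D}S^h(1,1).$$

*Proof.* – Call $(i,r)$ a *node* and $(i,r,l)$ a *site* of that node. Let $o=(0,1,1)$. For $\sigma=\pm1$, let $\mathbb P_\sigma$ be the law of the experiment when the key is drawn as follows. We set $\kappa(o)=\sigma$. The key equals $1$ at the other sites of the node $(0,1)$ and at level $h+D$. Its remaining values are independent uniform signs. By Lemma 3.1(i), $\pi_nf$ is constant under each $\mathbb P_\sigma$, and the two constants differ by $2\Delta$.

The parts of the paths before the stage do not depend on the key, so the scheme can generate them with its private randomness. We condition on that randomness, which makes the scheme deterministic. A path started before $n_0$ amounts to a path started from $x_0$ at level $0$, and identity steps give no information. A request is thus a level $i$ and a state, and it is answered by applying $M_{i+1},\dots,M_{h+D}$.

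*Step 1: the genealogical forest.* In each round, first record all $N$ requests. Then generate the paths one after another, drawing each transition in the order $u',r',b'$. A node is *used* once it has occurred in a request or an answer. If a newly drawn tag gives a used node, stop the experiment and call this a *collision*. The number of draws and the number of used nodes are both at most $N(k'+1)(h+D+1)$. A collision therefore has probability at most $1/4$.

For each completed transition from $(i-1,r)$ to $(i,r')$, and each $l$ in the domain of $s=s_{i,u'}$, draw an edge from the parent $(i-1,r,l)$ to the child $(i,r',s(l))$. A node receives incoming edges only when it is first used, and only from one node. The edges therefore form a forest. By induction on the level, each node contains at most one site of the tree rooted at $o$.

*Step 2: the moving cut.* We add some values of the key to the transcript, and say that these sites are *disclosed*. A site in the tree of $o$ is *live* if no site on its path from $o$, including itself, has been disclosed. The rule is as follows.

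> In round $j\le k$, whenever a transition gives a live site a child of level $\tau_j$, the key at that child is disclosed immediately after the transition.

The scheme ignores these additional values. The $\tau_j$ are positive and nondecreasing. By induction, all live sites during round $j\le k$ have level less than $\tau_j$, apart from a site about to be disclosed. Later rounds start at levels at least $h\ge\tau_k$ and meet no live site. In particular, no live site ever has a child at level $h+D$.

*Step 3: only disclosures carry information.* The requests are functions of the past transcript. So, by (8), the conditional law of the key given the transcript is proportional to its prior law, with the disclosed values fixed, multiplied by
$$\prod_{\text{edges }(v,v')}\big(1+\rho_{i(v')}J_{v,v'}\,\kappa(v)\kappa(v')\big).\tag{10}$$
Here $i(v')$ is the level of $v'$, and the signs $J_{v,v'}=b_lb'_{s(l)}$ are read from the transcript. Consider the conditional law of the next symbol.

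Types and tags do not depend on the key. At a level below $h+D$, the key values at the new node are still independent uniform signs. Hence $(b'_1,\dots,b'_w)$ is uniform under both hypotheses.

At level $h+D$, the law of $b'$ involves the key only at sites that are not live. Every neighbour of a live site is live or disclosed. Thus (10) factors into a function of the live sites and a function of the other sites. The conditional law of the other sites does not depend on $\sigma$, and so neither does that of $b'$.

It remains to consider a disclosure at a site $v$ of level $\tau_j$. Let $o=v_0,v_1,\dots,v_{\tau_j}=v$ be its path from $o$. Since the graph is a forest, summing (10) over the sites off this path shows that the law of $\kappa(v_1),\dots,\kappa(v_{\tau_j})$ is proportional to
$$\prod_{i=1}^{\tau_j}\big(1+\rho_iJ_{v_{i-1},v_i}\,\kappa(v_{i-1})\kappa(v_i)\big)\,\psi_i(\kappa(v_i)),$$
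with positive functions $\psi_i$ that do not depend on $\sigma$. The other subtrees at $o$ contribute a function of $\sigma$ alone, which cancels in the normalization. By Lemma 3.2, the conditional relative entropy of this disclosure is at most $3\eta^2\rho^{2\tau_j}$, whatever the past transcript.

*Step 4: counting disclosures.* A path of round $j$ causes at most one disclosure. To cause one, its starting node must contain a live site. All requested nodes are marked as used at the start of the round, so this site was already live at that moment. Its level is therefore at most $\tau_{j-1}$.

The position of this site must then stay in the domains of at least $\tau_j-\tau_{j-1}$ successive maps $s_U$, whose types are newly drawn. By (C), the expected number of disclosures in round $j$ is at most $NVe^{-2\Lambda(\tau_j-\tau_{j-1})}$.

*Step 5: conclusion.* By the chain rule for relative entropy and (9), the laws of the stopped transcript under $\mathbb P_1$ and $\mathbb P_{-1}$ have relative entropy at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The minimum of these two laws therefore gives mass at least $1/2$ to the transcripts without collision.

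Such a transcript determines $\widehat f_n^N$, whose distances to the two values of $\pi_nf$ add up to at least $2\Delta$. The expected errors under $\mathbb P_1$ and $\mathbb P_{-1}$ thus add up to at least $\Delta$. This remains true after averaging over the private randomness. Hence some key has expected error at least $\Delta/2$. □

We now choose the depths of the cuts.

LEMMA 3.4. – *Assume* (C) *and let $\eta=D=1$. Put*
$$\Gamma=\log\frac1\rho,\qquad\bar q=\frac\Lambda{\Gamma+\Lambda},\qquad L=\frac12\log\big(24(k+1)NV\big).$$
*There are integers $0<\tau_0\le\dots\le\tau_k\le h$, with $h$ even, which satisfy* (9) *and*
$$\Gamma(h+1)\le(1-\bar q^{\,k+1})L+3\Gamma+\Lambda.\tag{11}$$

*Proof.* – Set $\tau_j=\lceil(L+\Lambda\tau_{j-1})/(\Gamma+\Lambda)\rceil$. This sequence is positive and nondecreasing. Each term of the sum in (9) is at most $e^{-2L}$, so (9) holds. Iterating the inequality $\tau_j\le1+L/(\Gamma+\Lambda)+\bar q\,\tau_{j-1}$ gives
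$$\Gamma\tau_k\le(1-\bar q^{\,k+1})L+\Gamma+\Lambda .$$
Take for $h$ the smallest even integer that is at least $\tau_k$. □

## 4. Applications

In each proof below we are given a method, and we build one stage for each large $N$, in increasing order of $N$. We choose $R$ and the key of that stage by Proposition 3.3, applied to the $N$-particle scheme whose horizon is the end of the stage. Later kernels affect neither this scheme nor its target. We thus obtain a single sequence of kernels for which $e_N\ge\Delta/2$ for all large $N$, where $\Delta$ refers to the stage built for $N$.

Rounds that observe nothing after time $n_0$ do not depend on the key of the stage. They can be treated as private randomness and need not be counted.

### 4.1. Exact exponents

*Proof of Theorem 1.1*(ii). – Let $w=1$ and $s_1(1)=1$, and let $s_{-1}$ have empty domain. Then $S=1/2$. Since $\omega(1)\le a^{-2m}$, condition (C) holds with $V=1$ and $\Lambda=m\log a$.

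Take $\gamma'>\gamma$ and $\rho=e^{-\gamma'm}$, with $m$ large enough that $\rho\le1/2$. By Lemma 3.1(ii), condition (A) holds with a $T_0$ that does not depend on the method. Choose the remaining parameters by Lemma 3.4, in which now $\Gamma=\gamma'm$ and $\bar q=\log a/(\gamma'+\log a)$. By (11),
$$\log\frac1\Delta=\Gamma(h+1)+h\log2\le\Big(1+\frac{\log2}{\gamma'm}\Big)\frac{1-\bar q^{\,k+1}}2\,\log N+O(1)\tag{12}$$
as $N\to\infty$. If $\gamma'$ is close to $\gamma$ and $m$ is large, the coefficient of $\log N$ is less than $\theta_k+\delta$. □

*Proof of the lower bound in Theorem 1.3.* – Use the same stages with $k=0$, now with $\gamma'>\gamma+\log a$. By (11), the length of the stage is
$$n-n_0=hm+1\le\frac{\log N}{2(\gamma'+\log a)}+O(1),$$
which is less than $T(N)$ for large $N$. In the run with horizon $n$, the only selection during the stage is therefore the one at time $n-1$, which has level $h$.

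Proposition 3.3 applies with $k=0$ and $k'=1$, whatever the final estimator. The coefficient of $\log N$ in (12) becomes
$$\Big(1+\frac{\log2}{\gamma'm}\Big)\frac{\gamma'}{2(\gamma'+\log a)}.$$
It tends to $\beta^*/2$ as $m\to\infty$ and $\gamma'\downarrow\gamma+\log a$. □

### 4.2. Mixing kernels

To obtain (B) we take $m=1$, and the factor $2^{-h}$ in the previous example is then too costly. We replace the single spin by a row of $w\ge2$ spins, which the type shifts to the left or to the right. Let
$$m=1,\qquad\rho=\frac{1-\varepsilon}w,\qquad s_u(l)=l+u\quad\text{whenever }1\le l+u\le w.$$
Condition (B) holds by Lemma 3.1(iii).

A position that survives $t$ steps has $U_1+\dots+U_t\ge-w$. Moreover $\mathbb E\,a^{U_1}=2/(a+a^{-1})$. By Markov's inequality, (C) holds with
$$V=a^w,\qquad\Lambda=\frac12\log\frac{a+a^{-1}}2>0.$$

The matrix $S$ is the transition matrix of the simple random walk killed outside $\{1,\dots,w\}$. For even $h$, its spectral decomposition gives
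$$S^h(1,1)=\frac2{w+1}\sum_{i=1}^w\sin^2\frac{\pi i}{w+1}\,\cos^h\frac{\pi i}{w+1}\ \ge\ w^{-3}e^{-10h/w^2}.\tag{13}$$
For the inequality, keep the term $i=1$ and use $\sin x\ge2x/\pi$ and $\cos x\ge e^{-x^2}$ on $[0,\pi/3]$. So a spin is lost at a fixed rate under mutation alone, and at a rate $O(w^{-2})$ under the weighted law.

*Proof of Theorem 1.2.* – Below, $c$ and $C$ denote positive constants depending only on $a$ and $\varepsilon$.

*Arbitrary schemes.* Choose the parameters by Lemma 3.4. Since $\Gamma=\log(w/(1-\varepsilon))\ge\log2$, we have
$$\bar q\ge\frac c{\log w},\qquad h\le C\big(\log N+w+\log(k+1)\big).$$
Combining (11) and (13), we obtain
$$\log\frac{\sqrt N\,\Delta}2\ \ge\ \frac12\Big(\frac c{\log w}\Big)^{k+1}\log N-C\Big(\frac{\log N}{w^2}+w+\log(k+1)\Big).\tag{14}$$

If $k$ is fixed, take a fixed $w$ so large that the total coefficient of $\log N$ in (14) is positive. This proves (i).

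If $k\le\log\log N/(2\log\log\log N)$, take $w=\lceil(\log N)^{1/3}\rceil$ in the stage built for $N$. Then
$$(k+1)\log\frac{\log w}c\le\Big(\frac12+o(1)\Big)\log\log N .$$
The first term on the right of (14) is therefore at least $(\log N)^{1/2-o(1)}$, while the second is $O((\log N)^{1/3})$. This proves the first case of (ii).

*Prescribed dates.* Fix $w\ge2$ with $10/w^2\le\Lambda/2$, and keep the notation $\Gamma=\log(1/\rho)$. Fix an even integer $Q$ with $Q\Lambda/2\ge\Gamma+1$, and let $c_0=1/(3\log(Q+1))$.

Given $N$, choose a horizon $n$ at least $\log N+2$ after the end of the previous stage. Put $D_i=\lceil\sqrt{\log N}\rceil(Q+1)^i$. Consider the disjoint time intervals $(n-D_{i+1},\,n-D_i)$, for those $i\ge0$ such that
$$2(\Gamma+\Lambda)D_{i+1}\le\log N.$$
Their number is asymptotic to $\log\log N/(2\log(Q+1))$, so it exceeds $k(N)+1$ for large $N$. One of them, say the one of index $i$, contains none of the dates $p_0,\dots,p_{k(N)}$.

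Build the stage with $D=D_i$, $h=QD_i$ and $n_0=n-D_{i+1}$, and fill the gap before it with resets. At most one round that observes the stage starts at or before $n_0$. All other rounds that observe it start at levels at least $h$. We may therefore apply Proposition 3.3 with $k=0$, $\tau_0=h$ and
$$\eta^2=\frac{e^{2(\Gamma+\Lambda)h}}{24NV}\le1,$$
for which (9) holds with equality. By (13),
$$\Delta\ge\frac{w^{-3}}{\sqrt{24NV}}\exp\Big(\frac{\Lambda h}2-\Gamma D\Big)\ge cN^{-1/2}e^{D}\ge cN^{-1/2}\exp\big(\sqrt{\log N}\big).$$
This proves the second case of (ii). □

*Remark 4.1.* – For prescribed dates, Theorems 1.1 and 1.2 show that the number of selections needed to guarantee the rate $N^{-1/2}$ under (B) has exact order $\log\log N$. An iterated logarithm also appears as the number of rounds needed in batched bandit problems [12]. For arbitrary schemes our two bounds differ by a factor $\log\log\log N$, and we do not know which is sharp. We have also not determined the exact exponents for a fixed $T_0$, or for time homogeneous kernels.
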